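# On the limit points of the active-set Euclidian trust-region method for bound-constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active-set method BETRA is known to have at least one stationary limit point. We decide when all its limit points are stationary. The box is bounded, subproblems are solved exactly, and the optional improvement step is restricted as in the published implementation. A nonstationary limit point may occur for a $C^\infty$ function of two variables, but not for an analytic function. For a $C^p$ function of $n\ge2$ variables, $p\ge 3$, the projected gradient exceeds a fixed positive tolerance at $O(k^\beta)$ of the first $k$ iterates, where $\beta=\min\{1/2,(n-1)/(n-1+p)\}$. This exponent cannot be lowered. The positive results are due to the rule that suspends trust-region steps near the boundary of a face. Without that rule, nonstationary limit points occur for a polynomial.

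**Key words:** Bound-constrained optimization, active-set methods, trust regions, limit points, Łojasiewicz inequality.

## 1 Introduction

Active-set methods for minimization on a box try to add constraints as cheaply as possible. In GENCAN [5], a step that reaches the boundary of the current face is accepted whenever it reduces the objective function, however slightly. The algorithm BETRA of Andretta, Birgin and Martínez [2] treats Euclidian trust-region steps in the same way. We call such iterations *truncated*.

Simple decrease leaves a gap in the theory. Theorem 2 of [2] guarantees one stationary limit point, and describes the others only when all of them are nondegenerate. In unconstrained trust-region methods the analogous gap is real: Yuan [15] showed that accepting every decrease may produce nonstationary limit points. His example does not apply to BETRA, which demands sufficient decrease at every step that remains in the open face.

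BETRA also has a feature of its own. When a free variable is closer than $2\Delta_{\min}$ to a bound, trust-region steps are replaced by spectral projected gradient (SPG) steps [6]. In [2] this strip along the boundary is regarded as a necessary inconvenience, since second-order guarantees are lost in it.

In this paper we ask whether BETRA can have a nonstationary limit point, and how often it can return to one. The answer depends on the strip. A variable that has been stopped at a bound takes no part in another trust-region step until SPG steps have carried it across the whole strip. So, truncated iterations can be charged to the length of the SPG steps.

We work with exact subproblem solutions and with a restriction on the optional improvement step (Assumption A) that the implementation of [2] satisfies. We obtain the following.

1. All the limit points are stationary if the function is analytic or definable in an o-minimal structure. The same holds if every connected set of stationary points has diameter less than $2\Delta_{\min}$. Nondegeneracy is not needed.
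2. For a $C^\infty$ function on a rectangle, BETRA may have a nonstationary limit point from an open set of initial points.
3. For $C^p$ functions, $p\ge3$, $n\ge2$, the exact worst-case exponent of the number of returns is $\min\{1/2,(n-1)/(n-1+p)\}$.
4. If the strip is removed, the first statement fails for a polynomial in three variables.

The argument also gives a complexity bound. For a recent active-set method of the same family, which leaves faces by SPG steps, the bound in [4] is $O(n\varepsilon^{-2})$. We show that BETRA needs $O(n+\varepsilon^{-2})$ iterations. The constant depends on the parameters (among them $\Delta_{\min}$), on a bound for the Hessian and on the initial gap.

The use of the Łojasiewicz inequality to bound the length of a descent sequence is well known, as is its failure for $C^\infty$ functions. See [1, 3]. Those results do not apply to the whole BETRA sequence, because truncated steps lack sufficient decrease and exact trust-region steps may be long even near a minimizer [11]. We apply the technique to the SPG steps only. For finite smoothness we use Yomdin's quantitative Sard theorem [13], and the examples use Whitney's idea of nested plateaus [12].

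In Section 2 we recall the algorithm and prove the charging lemma. The positive results are in Section 3 and the counterexamples are in Section 4. Section 5 contains conclusions.

## 2 Algorithm BETRA

Let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$, with finite bounds $\ell_i<u_i$. Assume that $f$ is $C^3$ on a neighborhood of $\Omega$. We denote $\|\cdot\|=\|\cdot\|_2$, $g=\nabla f$ and
$$g_P(x)=P_\Omega(x-g(x))-x.$$
The point $x$ is *stationary* if $g_P(x)=0$. We fix $M\ge1$ such that $\|\nabla^2f\|\le M$ on $\Omega$.

The variable $i$ is *free* at $x$ if $\ell_i<x_i<u_i$. The vectors $\bar g(x)$ and $g_I(x)$ are obtained from $g(x)$ and $g_P(x)$ by setting the nonfree components to zero.

The parameters are $\eta\in(0,1)$, $\alpha\in(0,\frac12)$, $0<\lambda_{\min}<\lambda_{\max}$ and $\Delta_{\min}>0$. We write $\delta=2\Delta_{\min}$.

**SPG iteration on a convex set $D$**

Given $\lambda^k\in[\lambda_{\min},\lambda_{\max}]$, compute $d=P_D(x^k-\lambda^kg(x^k))-x^k$. Starting with $t=1$, replace $t$ by a number in $[0.1t,0.5t]$ until
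$$f(x^k+td)\le f(x^k)+\alpha t\,g(x^k)^Td. \tag{1}$$
Return $x^k+td$.

Our results hold for every choice of $\lambda^k$ in its interval, in particular for the spectral one.

**Algorithm BETRA**

The iterate $x^k$ and a radius $\Delta\ge\Delta_{\min}$ are given. Let $A$ be the closure of the open face that contains $x^k$. Let $\Delta_{\rm bound}$ be the least distance from a free variable to one of its bounds.

**Step 1.** *Leave the face.* If $\|g_I(x^k)\|<\eta\|g_P(x^k)\|$, compute $x^{k+1}$ by an SPG iteration on $\Omega$ and finish the iteration.

**Step 2.** *In the strip, use SPG.* If $\Delta_{\rm bound}<\delta$, compute $y^k$ by an SPG iteration on $A$ and go to Step 5.

**Step 3.** *Trial step.* Let $s$ be a global minimizer of
$$\psi(s)=g(x^k)^Ts+\tfrac12s^T\nabla^2f(x^k)s$$
subject to $\|s\|\le\Delta$, with null nonfree components. If $x^k+s$ is in the open face, go to Step 4. Otherwise, let $y^k$ be the last point of $[x^k,x^k+s]$ in $A$. If $f(y^k)<f(x^k)$, go to Step 5. If not, choose $\Delta\in[\Delta_{\min},\Delta_{\rm bound})$ and repeat Step 3.

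**Step 4.** *Ratio test.* Let $Pred=-\psi(s)$ and $Ared=f(x^k)-f(x^k+s)$. If $Ared\ge0.1\,Pred$, set $y^k=x^k+s$ and choose the next radius $\Delta\ge\Delta_{\min}$. Otherwise, choose $\Delta\in[0.1\|s\|,0.9\|s\|]$ and go to Step 3.

**Step 5.** *Optional improvement.* Choose $x^{k+1}\in A$ with $f(x^{k+1})\le f(y^k)$.

We omit the stopping tests of [2], which are satisfied only at stationary points. In statements about limits the sequence is assumed to be infinite. Then $f(x^k)$ is strictly decreasing.

An iteration is of *SPG* type if its step comes from Step 1 or Step 2. It is *truncated* if $y^k$ is accepted at Step 3, and *regular* if $y^k$ is accepted at Step 4. The last two types are the trust-region iterations. We denote by $\mathcal S$ the set of SPG iterations and by $T(k)$ the number of truncated iterations among $0,\dots,k-1$. Finally,
$$s^k=x^{k+1}-x^k,\qquad R=f(x^0)-\min_\Omega f.$$

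**Assumption A.** (i) If Step 5 is reached from Step 2, then $x^{k+1}=y^k$. (ii) In a truncated iteration, $x^{k+1}$ belongs to the relative boundary of $A$.

**Remark.** The choice $x^{k+1}=y^k$ satisfies Assumption A. So does the implementation in [2], which extrapolates only after trust-region steps, and does so along the projected ray. Assumption A is in force in this section and in the next one.

**Lemma 1.** *There exists $c\in(0,1]$, depending only on $M$ and the parameters, with the following properties. If $k\in\mathcal S$, then*
$$c\|g_P(x^k)\|\le\|s^k\|\le\|g_P(x^k)\|/c,\qquad f(x^k)-f(x^{k+1})\ge c\|s^k\|^2 \tag{2}$$
*and*
$$f(x^k)-f(x^{k+1})\ge c\sum_{i\in W}|g_i(x^k)|\,|[g_P(x^k)]_i|. \tag{3}$$
*Here $W$ is the set of all the variables at Step 1 and the set of free variables at Step 2. If iteration $k$ is regular, then*
$$f(x^k)-f(x^{k+1})\ge c\min\{\|g_P(x^k)\|,\|g_P(x^k)\|^2\}. \tag{4}$$

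*Proof.* We omit the argument $x^k$ and write $\lambda=\lambda^k$. Let $k\in\mathcal S$ and $i\in W$. If $r_i$ is the distance from $x_i^k$ to the bound that lies in the direction of $-g_i$, we have
$$|d_i|=\min\{\lambda|g_i|,r_i\},\qquad |[g_P]_i|=\min\{|g_i|,r_i\}.$$
So, $|d_i|$ is between $\min\{1,\lambda\}|[g_P]_i|$ and $\max\{1,\lambda\}|[g_P]_i|$. Moreover,
$$-g^Td=\sum_{i\in W}|g_i||d_i|\ge\|d\|^2/\lambda.$$
By Taylor's formula, (1) holds whenever $t\le\min\{1,1/(M\lambda)\}$. Hence the accepted $t$ is at least $\min\{1,0.1/(M\lambda_{\max})\}$. Since $\|g_I\|\ge\eta\|g_P\|$ at Step 2, we obtain (2) and (3).

At Step 4 we have $|Ared-Pred|\le M\|s\|^2$ and the Cauchy estimate [7]
$$Pred\ge\tfrac12\|\bar g\|\min\{\Delta,\|\bar g\|/M\}.$$
Therefore, a step rejected at Step 4 satisfies $\|s\|\ge0.45\|\bar g\|/M$. So, the final radius is at least $\min\{\Delta_{\min},0.045\|\bar g\|/M\}$. Since $\|\bar g\|\ge\|g_I\|\ge\eta\|g_P\|$, the Cauchy estimate gives (4). □

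A *crossing* of the variable $i$ is a set $\{a,\dots,b-1\}\subset\mathcal S$ of consecutive iterations such that $x_i^a\in\{\ell_i,u_i\}$ and $|x_i^b-x_i^a|\ge\delta$.

**Lemma 2.** *For each $i$ there is a family $\mathcal C_i$ of pairwise disjoint crossings of the variable $i$ such that, for all $k$,*
$$T(k)\le n+\sum_{i=1}^n\#\{\text{members of }\mathcal C_i\text{ contained in }[0,k)\}.$$
*In particular,*
$$T(k)\le n+\frac{\sqrt n}{\delta}\sum_{j\in\mathcal S,\ j<k}\|s^j\|. \tag{5}$$

*Proof.* By Assumption A(ii), each truncated iteration $j$ can be assigned to a variable that is free at $x^j$ and not free at $x^{j+1}$. Let $k_1<k_2$ be two successive iterations assigned to $i$.

Let $b>k_1$ be the first trust-region iteration at which $i$ is free. Then $b\le k_2$. Let $a\in[k_1+1,b)$ be the last index such that $i$ is not free at $x^a$.

Iteration $a$ moves a nonfree variable, so it is executed at Step 1. Iterations $a+1,\dots,b-1$ belong to $\mathcal S$, by the choice of $a$ and $b$. At $x^b$ we have $\Delta_{\rm bound}\ge\delta$, so $|x^b_i-x^a_i|\ge\delta$. Thus, there is a crossing strictly between $k_1$ and $k_2$, and we include it in $\mathcal C_i$. This proves the first inequality.

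Each member of $\mathcal C_i$ contributes at least $\delta$ to $\sum_{j\in\mathcal S}|s_i^j|$. Summing over $i$ and using $\|\cdot\|_1\le\sqrt n\|\cdot\|$, we get (5). □

## 3 Limit points

The first theorem shows that only truncated iterations can approach a nonstationary point, and that they are rare.

**Theorem 1.** *Under Assumption A:*

1. *$g_P(x^k)\to0$ along the iterations that are not truncated.*
2. *$T(k)\le n+\delta^{-1}\sqrt{nkR/c}$ for all $k$.*
3. *For $\varepsilon\in(0,1]$, a point with $\|g_P\|\le\varepsilon$ is found after at most*
$$n+\frac{R}{c^3\varepsilon^2}+\frac{R\sqrt n}{c^2\delta\varepsilon}$$
*iterations. For fixed $R$, $M$ and parameters, this is $O(n+\varepsilon^{-2})$.*

*Proof.* The first statement follows from (2) and (4), since $f$ is bounded below. By (2), $\sum_{j\in\mathcal S}\|s^j\|^2\le R/c$. So, the second statement follows from (5) and the Cauchy–Schwarz inequality.

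Suppose that $\|g_P(x^j)\|>\varepsilon$ for all $j<k$. Each of these iterations that is not truncated reduces $f$ by at least $c^3\varepsilon^2$. Moreover, each SPG step has length at least $c\varepsilon$, so the sum in (5) is at most $R/(c^2\varepsilon)$. Adding the two counts we obtain the third statement. □

We will need the following observation. Let $x\in\Omega$ and $z=x+g_P(x)$. If $i$ is free at $z$, then $g_i(x)=-[g_P(x)]_i$. Therefore,
$$\|\bar g(z)\|\le(1+M)\|g_P(x)\|. \tag{6}$$

We say that $f$ has *Property K* if the following holds for every $v\in\mathbb R$. There exist $\rho>0$ and a continuous concave function $\varphi$ on $[0,\rho)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\rho)$, such that
$$\varphi'(f(z)-v)\,\|\bar g(z)\|\ge1\quad\text{whenever } z\in\Omega,\ 0<f(z)-v<\rho. \tag{7}$$

On each open face, (7) is the gradient inequality for the restriction of $f$. It holds if $f$ is analytic on a neighborhood of $\Omega$, by Łojasiewicz's theorem [9] and the compactness of the closed face. It also holds if $f$ is definable in an o-minimal structure [8]. To obtain a single $\varphi$, add those of the different faces, and reduce $\rho$ so that no vertex has its value in $(v,v+\rho)$.

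**Theorem 2.** *Suppose that Assumption A holds, together with one of the following conditions:*

*(a) every connected set of stationary points has diameter less than $\delta$;*

*(b) $f$ has Property K (for example, $f$ is analytic or definable).*

*Then only finitely many iterations are truncated, $g_P(x^k)\to0$, and every limit point is stationary.*

*Proof.* By Theorem 1, it is enough to prove that $T(k)$ is bounded.

Assume (a), and suppose that $T(k)$ is unbounded. By Lemma 2, some $\mathcal C_i$ is infinite. The iterates of each crossing span a polygonal line of diameter at least $\delta$. A subsequence of these lines converges, in the Hausdorff metric, to a compact connected set of diameter at least $\delta$. Since $s^k\to0$ and $g_P(x^k)\to0$ for $k\in\mathcal S$, all the points of this set are stationary. This contradicts (a).

Now assume (b). Let $v=\lim f(x^k)$ and $F_k=f(x^k)-v>0$. Take $k\in\mathcal S$ large, omit the argument $x^k$, and define
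$$\pi=-g^Tg_P=\sum_{i=1}^n|g_i|\,|[g_P]_i|\ge\|g_P\|^2 .$$
Let $\pi_W$ be the part of this sum that appears in (3).

For large $k\in\mathcal S$ we have $\|g_P\|<\min_i(u_i-\ell_i)$. So, every nonfree component of $g_P$ is equal to $0$ or to $-g_i$. At Step 2 this gives
$$\pi-\pi_W\le\|g_P\|^2\le\eta^{-2}\|g_I\|^2\le\eta^{-2}\pi_W,$$
whereas $\pi=\pi_W$ at Step 1. By (3),
$$F_k-F_{k+1}\ge c_1\pi,\qquad c_1=c/(1+\eta^{-2}). \tag{8}$$

Let $z=x^k+g_P$. Then $|f(z)-f(x^k)|\le(1+M)\pi$. There are two possibilities.

- If $(1+M)\pi\ge F_k/2$, then $F_k^{-1/2}\sqrt\pi\ge(2+2M)^{-1/2}$.
- Otherwise, $F_k/2<f(z)-v<3F_k/2<\rho$. By (6), (7) and the concavity of $\varphi$, we get $\varphi'(F_k/2)\sqrt\pi\ge1/(1+M)$.

Define the concave increasing function $\Phi(t)=2\varphi(t/2)+2\sqrt t$. In both cases,
$$\Phi'(F_k)\sqrt\pi\ge c_2:=1/(2+2M).$$
Therefore, by (8) and (2),
$$\Phi(F_k)-\Phi(F_{k+1})\ge\Phi'(F_k)\,c_1\pi\ge c_1c_2\sqrt\pi\ge c\,c_1c_2\|s^k\|.$$
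Since $\Phi(F_k)$ also decreases at the remaining iterations, $\sum_{k\in\mathcal S}\|s^k\|<\infty$. By (5), $T(k)$ is bounded. □

**Remark.** Theorem 2 does not say that $\{x^k\}$ converges. Its proof puts no restriction on the length of the trust-region steps.

For functions of finite smoothness we use the following case of Yomdin's theorem ([13]; see also [14, Chapter 9]).

**Quantitative Sard theorem.** *Let $h$ be $C^p$ on a closed ball of $\mathbb R^q$, $K>0$ and $\gamma\in(0,1]$. The set $\{h(z)\mid\|\nabla h(z)\|\le K\gamma\}$ can be covered by at most $C\gamma^{-q/p}$ intervals of length $\gamma$. The constant $C$ depends only on $q$, $p$, $K$, the radius of the ball and a bound for the derivatives of order $p$.*

Define
$$\beta(n,p)=\min\left\{\frac12,\ \frac{n-1}{n-1+p}\right\}.$$

**Theorem 3.** *Suppose that Assumption A holds, $n\ge2$, and $f$ is $C^p$ on a neighborhood of $\Omega$ for an integer $p\ge3$. Then $T(k)=O(k^{\beta(n,p)})$. Consequently, for each $\varepsilon>0$, the number of indices $j<k$ with $\|g_P(x^j)\|\ge\varepsilon$ is $O(k^{\beta(n,p)})$.*

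*Proof.* Using a cutoff, we may assume that $f$ is $C^p$ on $\mathbb R^n$ with bounded derivatives. By Lemma 2, it is enough to count the members of one family $\mathcal C_i$. We count those that start at $\ell_i$, the other bound being analogous. Let $J=[\ell_i,\ell_i+\delta]$.

*Classes of crossings.* Fix a crossing. For $\xi\in J$, let $j(\xi)$ be its first iteration with $x_i^{j+1}\ge\xi$. Then $x_i^{j(\xi)}\le\xi\le x_i^{j(\xi)+1}$, and each set $\{\xi\mid j(\xi)=j\}$ has measure at most $\|s^j\|$. The *class* of the crossing is the least integer power $\gamma$ of $2$ such that
$$E=\{\xi\in J\mid\|s^{j(\xi)}\|\le\gamma\}$$
has measure at least $\delta/2$.

A crossing of class $\gamma$ contains at least $\delta/(2\gamma)$ iterations. On the other hand, by the minimality of $\gamma$ and by (2), it reduces $f$ by at least
$$c\sum_j\|s^j\|^2\ge c\int_J\|s^{j(\xi)}\|\,d\xi\ge c\delta\gamma/4. \tag{9}$$
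So, the number $N_\gamma$ of crossings of class $\gamma$ in the whole sequence satisfies
$$N_\gamma\le4R/(c\delta\gamma). \tag{10}$$

*A second bound for $N_\gamma$.* Let $\gamma\le1$. By averaging over $J$, some $\xi$ belongs to at least $N_\gamma/2$ of the sets $E$. Mark the iterate $x^{j(\xi)}$ in each of the corresponding crossings, and keep every second mark. We obtain at least $N_\gamma/4$ points. Any two of them are separated by a complete crossing of class $\gamma$. By (9), their function values differ by at least $c\delta\gamma/4$.

Each marked point $x$ satisfies $|x_i-\xi|\le\gamma$ and $\|g_P(x)\|\le\gamma/c$. Let $w\in\Omega$ be obtained from $x+g_P(x)$ by replacing the component $i$ by $\xi$. Then $\|w-x\|=O(\gamma)$, so $|f(w)-f(x)|=O(\gamma)$. By (6), the derivatives of $f$ at $w$ with respect to the free variables other than $i$ are $O(\gamma)$.

Hence $w$ lies in one of the $3^{n-1}$ faces of the box $\Omega\cap\{x_i=\xi\}$, and the restriction of $f$ to that face has gradient $O(\gamma)$ at $w$. These faces have dimension at most $n-1$. By the quantitative Sard theorem, the values of $f$ at the marked points lie in $O(\gamma^{-(n-1)/p})$ intervals of length $O(\gamma)$. The constants do not depend on $\xi$ or $\gamma$. Each interval contains a bounded number of those values, so $N_\gamma=O(\gamma^{-(n-1)/p})$.

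*Summation.* Let $e=\min\{1,(n-1)/p\}$ and $\gamma_0\in(0,1]$. By the two bounds for $N_\gamma$, there are $O(\gamma_0^{-e})$ crossings of class at least $\gamma_0$. At most $2k\gamma_0/\delta$ crossings of smaller class fit in $[0,k)$. Taking $\gamma_0=k^{-1/(1+e)}$ we get $T(k)=O(k^{e/(1+e)})$, and $e/(1+e)=\beta(n,p)$.

The last assertion follows from the first statement of Theorem 1. □

## 4 Counterexamples

We first show that the hypotheses of Theorem 2 cannot be replaced by infinite differentiability, and that the exponent of Theorem 3 is exact. Then we remove the strip.

Let $q=n-1$, and let $B(z,h)$ denote a closed ball of $\mathbb R^q$. Fix a $C^\infty$ function $\chi$ that is equal to $1$ on $B(0,\frac12)$ and is supported in the open unit ball.

**Lemma 3.** *Let $p\ge3$ and $\sigma>\max\{1,p/q\}$. There exist $\phi\in C^p(\mathbb R^q)$, pairwise disjoint balls $B(z_j,h_j)\subset B(0,\frac12)$ and numbers $\gamma_j>0$, $j\geq 1$, such that $\phi$ has a constant value $v_j$ on $B(z_j,h_j)$ and*
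$$v_j-v_{j+1}\ge3\gamma_j,\qquad\gamma_jh_j^{-p}\to0,\qquad\inf_j j^\sigma\gamma_j>0. \tag{11}$$
*If the last condition is dropped, we can take $\phi\in C^\infty$ and satisfy the second condition for all $p$ simultaneously.*

*Proof.* For $m\ge1$, let $c_m=(2^{-m-1},0,\dots,0)$ and $\rho_m=2^{-m-3}$. The balls $B(c_m,\rho_m)$ are disjoint and contained in $B(0,\frac12)$. For the $C^\infty$ statement take
$$z_j=c_j,\quad h_j=\rho_j/2,\quad v_j=2^{-j^2},\quad\gamma_j=v_j/6,\quad\phi(z)=\sum_jv_j\chi\Big(\frac{z-c_j}{\rho_j}\Big).$$

For the $C^p$ statement, let $r>0$ be small. The ball $B(0,\frac12)$ contains $N\ge 2$ disjoint balls of radius $r$, with $N$ of order $r^{-q}$. Let $S_0,\dots,S_{N-1}$ be the maps of the form $z\mapsto rz+\text{const}$ that send the unit ball onto them. Put $\kappa=\min\{1/N,r^p\}$ and define
$$\phi_0=0,\qquad\phi_{m+1}=\kappa\sum_{i=0}^{N-1}(i\chi+\phi_m)\circ S_i^{-1}.$$

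The function $\phi_m$ is supported in $B(0,\frac12)$. Since $\kappa\le r^p$, induction gives $\|D^p\phi_m\|_\infty\le mN\|D^p\chi\|_\infty$. On the ball $S_{i_1}\cdots S_{i_m}B(0,\frac12)$, the function $\phi_m$ is equal to $\sum_{d=1}^mi_d\kappa^d$. Since $\kappa\le1/N$, these $N^m$ values lie in $[0,1)$ and differ by at least $\kappa^m$.

Let $\omega=4^{-p}$ and
$$\phi(z)=\sum_{m\ge1}\omega^m(\chi+\phi_m)\Big(\frac{z-c_m}{\rho_m}\Big).$$
Term $m$ has $C^p$ norm $O(m2^{-pm})$, so $\phi$ is $C^p$. Inside $B(c_m,\rho_m)$ we have a group of $N^m$ balls of radius $\rho_mr^m/2$ on which $\phi$ is constant, with values in $[\omega^m,2\omega^m)$.

Number the balls of all the groups by decreasing value, and put $\gamma_j=(\omega\kappa)^m/3$ in group $m$. Then the first condition of (11) holds, and $\gamma_jh_j^{-p}=O(2^{-pm})$. Finally, $j\ge N^{m-1}$ in group $m$, so
$$\gamma_j\ge\tfrac13\omega\kappa\,j^{-\sigma_0},\qquad\sigma_0=\frac{\log(1/(\omega\kappa))}{\log N}.$$
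As $r\to0$, $\sigma_0$ tends to $\max\{1,p/q\}$. So, $\sigma_0\le\sigma$ for small $r$. □

**Theorem 4.** *Let $n\ge2$ and $\Omega=[0,3]\times[-1,1]^{n-1}$. Suppose that $\Delta_{\min}\le1/8$, that trust-region iterations begin with $\Delta\ge3$, and that $x^{k+1}=y^k$ at Step 5. The remaining parameters are arbitrary.*

1. *There exist $f\in C^\infty$ and a nonempty open set of initial points from which BETRA has a nonstationary limit point.*
2. *For every $p\ge3$ and $\beta<\beta(n,p)$, there exists $f\in C^p$ with the same property and such that, for large $k$, at least $k^\beta$ of the first $k$ iterates satisfy $\|g_P\|=1$.*

*Proof.* Write $x=(t,z)\in\mathbb R\times\mathbb R^q$ and take the objects of Lemma 3. Define
$$a_j=(0,z_j),\qquad b_j=(1,z_j),\qquad w_j=(2+\gamma_j,z_{j+1}).$$
Choose $C^\infty$ functions of $t$ as follows:

- $\theta_0=1$ for $t\le0.6$ and $\theta_0=0$ for $t\ge0.8$;
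- $\theta_1=1$ on $[0.9,1.1]$ and $\theta_1=0$ outside $[0.8,1.2]$;
- $\theta_2=0$ for $t\le1.5$ and $\theta_2=t-2$ for $t\ge1.9$.

Let
$$Q_j(x)=\theta_0(t)\big(\|x-b_j\|^2-1\big)+\theta_1(t)\Big(\frac{\|x-w_j\|^2-\|b_j-w_j\|^2}{8}-1\Big)$$
and
$$f(x)=\phi(z)+\theta_2(t)+\sum_j\gamma_j\,\chi\Big(\frac{z-z_j}{h_j}\Big)Q_j(x).$$
The terms of the series have disjoint supports, and their $C^p$ norms on bounded sets are $O(\gamma_jh_j^{-p})$. So, $f$ is $C^p$ or $C^\infty$, according to the case of Lemma 3. By construction,
$$f(x)=\begin{cases}v_j+\gamma_j(\|x-b_j\|^2-1)&\text{near }[0,\frac12]\times\{z_j\},\\[2pt] v_j-\gamma_j+\frac18\gamma_j(\|x-w_j\|^2-\|b_j-w_j\|^2)&\text{near }b_j,\\[2pt] v_{j+1}+t-2&\text{near }w_j.\end{cases}$$

Take $j_0$ such that $\gamma_j\le\min\{\frac14,\frac1{8\lambda_{\max}}\}$ for all $j\ge j_0$. Suppose that $a_j$ is an iterate, with $j\ge j_0$. The algorithm proceeds in four stages.

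(a) At $a_j$ we have $g_I=0\ne g_P$, so Step 1 is executed. At $(t,z_j)$ with $0<t<\delta$, Step 2 is executed. In both cases $d=(2\lambda^k\gamma_j(1-t),0)$, and the unit step satisfies (1) because $2\lambda^k\gamma_j\le1$. The length of $d$ is between $\lambda_{\min}\gamma_j$ and $\frac14$. After at most $1+\delta/(\lambda_{\min}\gamma_j)$ iterations, we reach $(t,z_j)$ with $\delta\le t\le\frac12$.

(b) At this point the model is strictly convex and its minimizer is $b_j$. We have $Ared=Pred$, so $b_j$ is the next iterate.

(c) At $b_j$ the minimizer of the model is $w_j$, and $\|w_j-b_j\|^2<3$. By (11),
$$Ared=v_j-v_{j+1}-2\gamma_j\ge\gamma_j>Pred.$$
So, $w_j$ is the next iterate.

(d) At $w_j$ the model is linear and the trial step is $(-\Delta,0)$. It meets the boundary at $a_{j+1}$, where $f=v_{j+1}<v_{j+1}+\gamma_j=f(w_j)$. This truncated step is accepted.

Every initial point close enough to $(\frac12,z_{j_0})$ is sent to $b_{j_0}$, as in (b). So, all the $w_j$ with $j\ge j_0$ are iterates. Since $g_P(w_j)=(-1,0)$, their limit points are not stationary.

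In the $C^p$ case, the point $w_j$ is reached after $O(\sum_{i\le j}i^\sigma)=O(j^{1+\sigma})$ iterations. As $\sigma$ decreases to $\max\{1,p/q\}$, the exponent $1/(1+\sigma)$ increases to $\beta(n,p)$. This proves the second statement. □

**Remark.** The radius and extrapolation rules of [2, Section 4] produce the same sequence, if subproblems are solved exactly and the stopping tolerance is zero. There, $\Delta_{\min}=10^{-4}$, the initial radius is at least $100$, and the radius is not reduced when $Ared\ge Pred$. Extrapolation is tried if $s^Tg(x^k+s)<0.5\,s^Tg(x^k)$. This fails in (b), where $\partial f/\partial t$ changes from at most $-\gamma_j$ to at least $-5\gamma_j/16$. It fails in (c), where $s^Tg(w_j)>0$. In (d), all the extrapolated points project onto $a_{j+1}$.

In Theorem 4 the algorithm needs more and more iterations to cross the strip. If no crossing is required, a polynomial is enough, and one iterate out of three stays away from stationarity.

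**Theorem 5.** *Delete Step 2 from BETRA, take $x^{k+1}=y^k$ at Step 5, and let the initial radius be $\Delta\ge2$. There is a polynomial $f$ on $\Omega=[-1,1]\times[0,1]\times[0,2]$ with the following property. For every sufficiently small $\tau>0$, the sequence that starts at $(\tau,0,0)$ has exactly four limit points, and two of them are not stationary. One iterate out of three approaches these two points.*

*Proof.* By Hermite interpolation, there is a polynomial $U$ whose Taylor polynomials of degree $7$ are
$$x_1^4-x_1^2(x_2+x_3)-8(x_2+x_3)^2\quad\text{at }(0,0,0),$$
$$\tfrac12x_1^4+(x_3+\tfrac12)^2-\tfrac94\quad\text{at }(0,1,1),$$
and the same expressions, with $1-x_2$ in place of $x_2$, at $(0,1,0)$ and $(0,0,1)$ respectively. Let $f=\theta U$ with $\theta=1/(100\lambda_{\max})$. The factor $\theta$ does not affect the trust-region steps.

We follow three iterations from $x^k=(\tau,0,0)$, where $U=\tau^4+O(\tau^8)$. None of them changes the radius.

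*First iteration.* We have $\nabla U(x^k)=(4\tau^3,-\tau^2,-\tau^2)+O(\tau^7)$. So, Step 1 is executed if $\tau$ is small. Let $\nu=\theta\lambda^k\in[\theta\lambda_{\min},0.01]$. The unit step gives
$$x^{k+1}=\big(\tau+O(\tau^3),\ \nu\tau^2+O(\tau^7),\ \nu\tau^2+O(\tau^7)\big)$$
and
$$U(x^{k+1})=(1-2\nu-32\nu^2)\tau^4+O(\tau^6)>0.97\tau^4.$$
It satisfies (1), because $\nabla U(x^k)^Td=-2\nu\tau^4+O(\tau^6)$.

*Second iteration.* All the variables are free. Use the orthonormal basis $(1,0,0)$, $(0,1,1)/\sqrt2$, $(0,1,-1)/\sqrt2$, with indices $1,+,-$. The gradient $G$ and the Hessian $H$ of $U$ at $x^{k+1}$ satisfy
$$G_1=O(\tau^3),\qquad G_+=-\sqrt2(1+32\nu)\tau^2+O(\tau^4),\qquad G_-=O(\tau^7),$$
$$H_{11}=O(\tau^2),\qquad H_{1+}=-2\sqrt2\,\tau+O(\tau^3),\qquad H_{++}=-32+O(\tau^6).$$
The entries of the last row of $H$ are $O(\tau^6)$.

Since $H$ has a negative eigenvalue, a global solution of the subproblem satisfies [10]
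$$\|s\|=\Delta,\qquad(H+\mu I)s=-G,\qquad H+\mu I\succeq0.$$
Thus $\mu\ge31$. The first and last equations give $s_1=O(\tau)$ and $s_-=O(\tau^6)$, so $|s_+|=\Delta+O(\tau^2)$. The middle equation gives $\mu=32+O(\tau^2)$. Returning to the first one,
$$s_1=\frac{\sqrt2}{16}\,\tau s_++O(\tau^3).$$
Moreover $G^Ts\le0$, since otherwise $-s$ would be better than $s$. Hence $s_+>0$.

The step therefore leaves the box through $x_2=1$, at
$$x^{k+2}=\big(\tfrac98\tau+O(\tau^3),\ 1,\ 1+O(\tau^6)\big).$$
Here $U=\frac12(\frac98)^4\tau^4+O(\tau^6)$, which lies in $(0.80\tau^4,0.81\tau^4)$. The truncated step is accepted.

*Third iteration.* Now $\partial U/\partial x_2=O(\tau^7)$ and $\partial U/\partial x_3=3+O(\tau^6)$, so the face is not abandoned. Write $\zeta=x_1^{k+2}$. The reduced Hessian of $U$ is $\operatorname{diag}(6\zeta^2,2)+O(\tau^6)$, which is positive definite. The Newton step in $(x_1,x_3)$ is $(-\zeta/3,-3/2)+O(\tau^4)$, and it lies in the trust region. It is truncated at $x_3=0$, which gives
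$$x^{k+3}=\big(\tfrac78\tau+O(\tau^3),\ 1,\ 0\big),\qquad U(x^{k+3})<0.59\tau^4.$$
This step is also accepted.

The same computation, with $1-x_2$ in place of $x_2$, applies at $x^{k+3}$. So, $\tau$ tends to zero and the limit points are the four interpolation points. At $(0,1,1)$ and $(0,0,1)$ the variable $x_3$ is free and $\partial f/\partial x_3=3\theta\neq0$. These two points are not stationary. □

**Remark.** The same polynomial shows that Assumption A(i) cannot be dropped from Theorems 2 and 3. Restore Step 2, with $\Delta_{\min}\le1/8$. The second iteration is then of SPG type. It gives $x_2+x_3\le0.047\tau^2$ and, so, $U(y^{k+1})>0.9\tau^4$. An unrestricted Step 5 may now choose the point $x^{k+2}$ of the proof, and the cycle persists.

## 5 Conclusions

The convergence theorem of [2] cannot be extended to all the limit points under its own hypotheses, even for $C^\infty$ functions of two variables. With the improvement step restricted as in the implementation, the extension does hold for analytic and definable functions, without nondegeneracy assumptions. For $C^p$ functions we determined the exact exponent for the frequency of the exceptional iterates.

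The strip near the boundary was introduced to prevent jamming, at the cost of second-order information. We have seen that it also controls the steps accepted under simple decrease. It makes their number finite for analytic functions, and it makes the dimension an additive term of the iteration bound.

We have not decided two related questions. One is whether Theorem 2 remains true when the particular extrapolation of [5] is also used after the SPG steps of Step 2. The other is whether GENCAN itself, which has no strip, admits a polynomial counterexample like that of Theorem 5.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews (2005) Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization* **16**, 531–547.

[2] M. Andretta, E. G. Birgin and J. M. Martínez (2005) Practical active-set Euclidian trust-region method with spectral projected gradients for bound-constrained minimization, *Optimization* **54**, 305–325.

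[3] H. Attouch, J. Bolte and B. F. Svaiter (2013) Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, *Mathematical Programming* **137**, 91–129.

[4] E. G. Birgin, G. N. Grapiglia and D. S. Marcondes (2025) Active-set Newton-MR methods for nonconvex optimization problems with bound constraints, preprint.

[5] E. G. Birgin and J. M. Martínez (2002) Large-scale active-set box-constrained optimization method with spectral projected gradients, *Computational Optimization and Applications* **23**, 101–125.

[6] E. G. Birgin, J. M. Martínez and M. Raydan (2000) Nonmonotone spectral projected gradient methods on convex sets, *SIAM Journal on Optimization* **10**, 1196–1211.

[7] A. R. Conn, N. I. M. Gould and Ph. L. Toint (2000) *Trust-Region Methods*, SIAM, Philadelphia.

[8] K. Kurdyka (1998) On gradients of functions definable in o-minimal structures, *Annales de l'Institut Fourier* **48**, 769–783.

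[9] S. Łojasiewicz (1963) Une propriété topologique des sous-ensembles analytiques réels, in *Les Équations aux Dérivées Partielles*, CNRS, Paris, 87–89.

[10] J. J. Moré and D. C. Sorensen (1983) Computing a trust region step, *SIAM Journal on Scientific and Statistical Computing* **4**, 553–572.

[11] Q. Rebjock and N. Boumal (2024) Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404.

[12] H. Whitney (1935) A function not constant on a connected set of critical points, *Duke Mathematical Journal* **1**, 514–517.

[13] Y. Yomdin (1983) The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen* **264**, 495–515.

[14] Y. Yomdin and G. Comte (2004) *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin.

[15] Y. Yuan (1998) An example of non-convergence of trust region algorithms, in *Advances in Nonlinear Programming*, edited by Y. Yuan, Kluwer, Dordrecht, 205–215.
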